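# A SHARP INTEGRAL TEST FOR THE STABILITY OF LOCAL MINIMA UNDER CONE-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $C^2$ family of finite-dimensional programs with a closed convex cone. At a local minimizer we assume the Mangasarian-Fromovitz condition, and that the Hessian of the Lagrangian is positive on the critical cone for every multiplier. Let $\omega(\delta)$ be the largest displacement of nearby stationary points under perturbations of size at most $\delta$. We attach to the perturbation an integer $k$, its defect. If $k=0$, then $\omega(\delta)=O(\delta)$. This contains a theorem of Hoa and Luu, who require the constraint to remain fully active. If $k\ge1$, then $\int_0(\omega(\delta)/\sqrt\delta)^{k+1}\,d\delta/\delta<\infty$. Conversely, every nonnegative nondecreasing function passing this test is, near zero, a lower bound for $\omega$ in some such program of defect $k$. For semialgebraic cones, and more generally o-minimally definable ones, the Mangasarian-Fromovitz condition and quadratic growth give $\omega(\delta)=O(\delta)$ at every parameter outside countably many Lipschitz hypersurfaces. For general cones this last assertion can fail on a whole interval of parameters.

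*AMS Subject Classification.* Primary 90C31; secondary 90C30, 52A41.

*Key words.* cone-constraint, stability, Lagrange multiplier, Hölder estimate, quadratic growth.

## 1. Introduction

Let $S\subset\mathbb R^m$ be a closed convex cone with nonempty interior. Let $f$, $g$ and $h$ be $C^2$ mappings from $\mathbb R^n\times\mathbb R^p$ into $\mathbb R$, $\mathbb R^m$ and $\mathbb R^s$. For $\alpha\in\mathbb R^p$ we study the problem

$$(P_\alpha)\qquad\begin{cases}\text{minimize } f(x,\alpha),\\ \text{subject to}\\ \quad -g(x,\alpha)\in S,\\ \quad h(x,\alpha)=0.\end{cases}$$

Let $\bar x$ be a local minimizer of $(P_{\bar\alpha})$. Denote by $\omega(\delta)$ the largest distance from $\bar x$ to a nearby stationary point of a problem $(P_\alpha)$ with $\|\alpha-\bar\alpha\|\le\delta$. We ask how fast $\omega(\delta)$ tends to zero.

Suppose that the Mangasarian-Fromovitz condition holds, and that the Hessian of the Lagrangian is positive on the critical cone for every multiplier. For polyhedral $S$, Robinson [17] proved that $\omega(\delta)=O(\delta)$; see also Bonnans [4]. Hoa and Luu [12, Theorem 4.2] obtained the same order for an arbitrary cone, along minimizers $x_\alpha$ which satisfy $g(x_\alpha,\alpha)=0$ for all $\alpha$ near $\bar\alpha$. This activity assumption cannot simply be deleted, as an example of Bonnans and Shapiro [5, Example 4.54] shows.

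For nonpolyhedral cones the general estimate is of order $\delta^{1/2}$ [5, Section 4.4]. The order $\delta$ has been obtained under further hypotheses, such as regularity of a linearized problem [5], [20], the strict Robinson condition [6], or calmness of a multiplier mapping [14], [15]. Criteria for Lipschitz and Hölder stability are given in [10], [11]. Recently Benko and Rockafellar [2] identified what must be added to strong variational sufficiency to obtain full Lipschitz stability. An improvement of $O(\delta^{1/2})$ to $o(\delta^{1/2})$ is in the spirit of the directional analysis in [5, Chapter 4]. We know of no earlier result which determines how small this $o(\delta^{1/2})$ must be.

Our main result answers this question, under the hypotheses of [12, Theorem 4.2] without the activity assumption. In Section 2 we define the *defect* $k\in\{0,\dots,p\}$ of the perturbation. For nonlinear and semidefinite programs it is a difference of two ranks. In Section 3 we estimate the variation of multipliers, and show that the multiplier estimate [12, Theorem 3.1] is false as stated. In Section 4 we prove that

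$$\omega(\delta)=O(\delta)\ \ \text{if } k=0,\qquad\quad \int_0\Big(\frac{\omega(\delta)}{\sqrt\delta}\Big)^{k+1}\frac{d\delta}{\delta}<\infty\ \ \text{if } k\ge1 .$$

The activity assumption forces $k=0$, so the theorem of Hoa and Luu is a special case. We also prove that the integral test is exact when the cone is allowed to vary. For instance, a lower bound $\omega(\delta)\ge\sqrt\delta\,(\log 1/\delta)^{-\sigma}$ can occur with defect $k\geq1$ if and only if $\sigma>1/(k+1)$.

In Section 5 we take $S$ definable in an o-minimal structure and weaken the second-order condition to quadratic growth, keeping the Mangasarian-Fromovitz condition. Defect zero still gives $\omega(\delta)=O(\delta)$. Moreover, in any given $C^2$ family, positive defect at such minimizers is confined to countably many Lipschitz hypersurfaces of parameters. With one parameter there are thus only countably many exceptions. The closest results known to us allow a null set of exceptions and assume convexity. Ross and Witt Nyström [18] treat functions that become jointly convex after $\kappa\|\alpha\|^2-\sigma\|x\|^2$ is added, where $\sigma>0$. Bolte, Daniilidis and Lewis [3] treat linear objectives on a fixed semialgebraic convex set.

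## 2. The Defect of a Perturbation

Put $z=(x,\alpha)$, $G=(g,h)$ and $K=(-S)\times\{0\}$, so that the constraints read $G(z)\in K$. We write $d_K$, $T_K$ and $N_K$ for the distance function, the tangent cone and the normal cone of $K$. Let $L(z,\lambda)=f(z)+\langle\lambda,G(z)\rangle$. For feasible $z$, put

$$\Lambda(z)=\{\lambda\in N_K(G(z)):\nabla_xL(z,\lambda)=0\}.$$

We call $z$ *stationary* if $\Lambda(z)\ne\emptyset$. The vectors $q=\nabla_\alpha L(z,\lambda)$ with $\lambda\in\Lambda(z)$ are the *marginal vectors* at $z$. At a reference pair $\bar z=(\bar x,\bar\alpha)$ we set

$$\bar y=G(\bar z),\quad c=\nabla_xf(\bar z),\quad A=G'_x(\bar z),\quad B=G'_\alpha(\bar z),\quad H_\lambda=\nabla^2_{xx}L(\bar z,\lambda).$$

The letter $C$ denotes a constant which may change from line to line.

**Definition 2.1.** A feasible pair $\bar z$ is *regular* if it satisfies the Mangasarian-Fromovitz condition: $h'_x(\bar z)$ is surjective, and there is $d_0$ with $h'_x(\bar z)d_0=0$ and $g(\bar z)+g'_x(\bar z)d_0\in-\operatorname{int}S$.

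This is Robinson's constraint qualification [5, Corollary 2.101], and it depends only on $\bar y$ and $A$. At a regular pair $\bar z$ we have the following standard facts; see [16] and [5, Theorems 2.87 and 3.9].

- **(F1)** If $z_i\to\bar z$ are feasible, $\lambda_i\in N_K(G(z_i))$ and $\nabla_xL(z_i,\lambda_i)\to0$, then $(\lambda_i)$ is bounded and its cluster points lie in $\Lambda(\bar z)$.
- **(F2)** For each $z=(x,\alpha)$ near $\bar z$ there is $x'$ with $G(x',\alpha)\in K$ and $\|x'-x\|\le C\,d_K(G(z))$.
- **(F3)** Feasible pairs near $\bar z$ are regular, and every regular local minimizer is stationary.

For $\lambda\in N_K(G(z))$ we have $\langle\lambda,G(z')-G(z)\rangle\le\|\lambda\|\,d_K(G(z'))$. By (F1) and Taylor's formula for $L$, there is therefore $\rho>0$ such that

$$f(z')\ge f(z)+\langle q,\alpha'-\alpha\rangle-\rho\|z'-z\|^2-\rho\,d_K(G(z'))\tag{1}$$

for every stationary $z$ near $\bar z$, every marginal vector $q$ at $z$, and every $z'=(x',\alpha')$ near $\bar z$.

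Let $\mathcal C=\{d:\langle c,d\rangle=0,\ Ad\in T_K(\bar y)\}$ be the critical cone. Our second-order condition at a stationary pair $\bar z$ is

$$d^TH_\lambda d>0\qquad(\forall\,0\ne d\in\mathcal C,\ \forall\,\lambda\in\Lambda(\bar z)).\tag{2}$$

When $g(\bar z)=0$, as in [12, Section 4], this is condition (32) of that paper. It implies *quadratic growth*: for some $\kappa>0$, one has $f(x,\bar\alpha)\ge f(\bar z)+\kappa\|x-\bar x\|^2$ for all feasible $x$ near $\bar x$. By (F2), quadratic growth at a regular pair ensures that $(P_\alpha)$ has local minimizers converging to $\bar x$ as $\alpha\to\bar\alpha$.

For $r>0$ define

$$\omega(\delta)=\sup\{\|x-\bar x\|:(x,\alpha)\text{ is stationary},\ \|x-\bar x\|\le r,\ \|\alpha-\bar\alpha\|\le\delta\}.$$

Assertions about $\omega$ are meant for all sufficiently small $r$, and $\int_0$ denotes an integral over a sufficiently short interval $(0,\delta_0)$. By (F3), $\omega$ controls all nearby local minimizers.

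The next subspace is related to the $\mathcal U$-space of [13]. Put

$$Y=\{w:d_K(\bar y+tw)=O(t^2)\ \text{as } t\to0,\ t\in\mathbb R\}.$$

**Lemma 2.1.** *The set $Y$ is a linear subspace, and $d_K(\bar y+w)\le C\|w\|^2$ for small $w\in Y$. It contains the tangent space at $\bar y$ of every $C^2$ manifold $M$ with $\bar y\in M\subset K$. If $\bar y=0$, then $Y=K\cap(-K)$.*

**Proof.** For $w_1,\dots,w_l\in Y$, convexity of $d_K$ gives

$$d_K\Big(\bar y+\sum_a t_aw_a\Big)\le\frac1l\sum_a d_K(\bar y+l\,t_aw_a)=O\Big(\sum_a t_a^2\Big).$$

This shows that $Y$ is a subspace. Applied to a basis of $Y$, it gives the uniform bound. A tangent vector $w$ of $M$ is the velocity of a curve $\bar y+tw+O(t^2)$ in $K$, so $w\in Y$. The last assertion follows from the positive homogeneity of $d_K$. ∎

**Definition 2.2.** Let $W=\{b\in\mathbb R^p:Bb\in\operatorname{Im}A+Y\}$. The *defect* at $\bar z$ is

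$$k=p-\dim W=\dim(\operatorname{Im}G'(\bar z)+Y)-\dim(\operatorname{Im}A+Y).$$

Choose a linear map $D:W\to\mathbb R^n$ with $ADb+Bb\in Y$ for all $b\in W$. By Lemma 2.1,

$$d_K(\bar y+ADb+Bb)\le C\|b\|^2\qquad(b\in W\text{ small}).\tag{3}$$

**Discussion 2.1.** Let $S=\mathbb R^m_+$. Then $k$ is the rank of the Jacobian of the active constraints, equalities included, with respect to $(x,\alpha)$, minus its rank with respect to $x$. For the semidefinite cone the same rule applies to the mapping $(U^Tg\,U,h)$, where the columns of $U$ form a basis of $\ker g(\bar z)$. Indeed, in both cases $Y$ lies between the tangent space of the active manifold and the lineality space of $T_K(\bar y)$, and these coincide. Defect zero does not require the multiplier to be unique.

## 3. Variation of Lagrange Multipliers

Theorem 3.1 of [12] asserts that, at a regular local minimizer, the distance from a perturbed multiplier to $\Lambda(\bar z)$ is $O(\|z-\bar z\|)$. The following variant of [5, Example 4.54] shows that this fails for nonpolyhedral cones.

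**Example 3.1.** Minimize $x_1+\frac12x_2^2$ subject to

$$\begin{pmatrix}x_1&\alpha\\ \alpha&x_2\end{pmatrix}\succeq0 .$$

The origin is regular, satisfies (2), and has defect one. Its only multiplier is $\operatorname{diag}(1,0)$. For $\alpha=t^3$ the minimizer and a multiplier are

$$x=(t^4,t^2),\qquad\lambda=\begin{pmatrix}1&-t\\-t&t^2\end{pmatrix}.$$

The multiplier moves by at least $|t|$, whereas $\|x\|+|\alpha|=O(t^2)$. The minimizer moves by at least $|\alpha|^{2/3}$.

We shall not use that theorem of [12]. When the defect is zero, an estimate of the same form does hold for marginal vectors.

**Theorem 3.1.** *Let $\bar z$ be a regular stationary pair of defect zero. Then there is only one marginal vector $\bar q$ at $\bar z$. Moreover,*

$$\|q-\bar q\|\le C\|z-\bar z\|$$

*for every stationary $z$ near $\bar z$ and every marginal vector $q$ at $z$.*

**Proof.** Translate $\bar z$ to the origin, substitute $x+D\alpha$ for $x$, and subtract a suitable affine function of $\alpha$ from $f$. These operations preserve regularity and stationarity, and they shift all marginal vectors by the same vector. By (3), we may thus assume that

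$$|f(0,b)|+d_K(G(0,b))\le C\|b\|^2\qquad(b\in\mathbb R^p\text{ small}).\tag{4}$$

Let $\bar q$ be a marginal vector at the origin. Inequality (1), with $z=0$ and $z'=(0,b)$, gives $\langle\bar q,b\rangle\le C\|b\|^2$ for all small $b$. Hence $\bar q=0$. It then follows from (1) that $f(z)\ge-\rho\|z\|^2$ for all feasible $z$ near the origin.

Now let $q$ be a marginal vector at $z=(x,\alpha)$. Choose a unit vector $e$ with $\langle q,e\rangle=\|q\|$, and apply (1) with $z'=(0,\alpha+\|z\|e)$. By (4),

$$f(z)+\|z\|\,\|q\|\le C\|z\|^2 .$$

Together with the lower bound for $f(z)$, this yields

$$\|q\|\le C\|z\|,\qquad |f(z)|\le C\|z\|^2.\tag{5}$$

The proof is complete. ∎

For positive defect we use instead a summability property of subgradients. It will be applied to a value function, whose subgradients are marginal vectors. Its proof counts caps of parallel bodies, a device familiar from the approximation theory of convex sets (cf. Dudley [9]).

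**Lemma 3.1.** *Let $k\ge1$ and $\gamma=(k+1)/2$. Let $V$ be a finite convex function near the origin of $\mathbb R^k$, with $V(0)=0$. Put*

$$\chi(\delta)=\sup\{\langle q,\beta\rangle-V(\beta):\|\beta\|\le\delta,\ q\in\partial V(\beta)\}.$$

*Then $\displaystyle\int_0\big(\chi(\delta)/\delta\big)^\gamma\,\frac{d\delta}{\delta}<\infty$.*

**Proof.** Let $\mathbb B$ be the closed unit ball. Choose $\delta_0,\ell>0$ such that $V$ is $\ell$-Lipschitz on a neighborhood of $\delta_0\mathbb B$. For $j\in\mathbb Z$ define

$$V^*(q)=\max_{\|\beta\|\le\delta_0}\{\langle q,\beta\rangle-V(\beta)\},\qquad \Omega_j=\{q\in\ell\mathbb B:V^*(q)\le2^{-j}\}.$$

The sets $\Omega_j$ are compact and convex. They decrease with $j$ and contain $\partial V(0)$. Let

$$e_j=\max_{q\in\Omega_{j-1}}\operatorname{dist}(q,\Omega_{j+1})\le2\ell .$$

We first show that $\sum_je_j^\gamma<\infty$. Suppose that $e_j>0$ is attained at $q$. Let $q'$ be the projection of $q$ onto $\Omega_{j+1}$, and let $\nu=(q-q')/e_j$. Then $\Omega_{j+1}+\mathbb B$ lies in the half-space $\{v:\langle v-q',\nu\rangle\le1\}$. The ball $q+\mathbb B$ is contained in $\Omega_{j-1}+\mathbb B$, and it protrudes from this half-space by a cap of height $\min\{e_j,2\}$. A cap of height $t\le2$ has volume at least a positive constant times $t^\gamma$. Consequently,

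$$e_j^\gamma\le C\big[\operatorname{vol}(\Omega_{j-1}+\mathbb B)-\operatorname{vol}(\Omega_{j+1}+\mathbb B)\big].$$

The sum of the right-hand sides telescopes and is finite.

Next let $I_j=\{\delta\in(0,\delta_0]:2^{-j}<\chi(\delta)\le2^{-j+1}\}$, and take $\delta\in I_j$. There are $\beta$ with $\|\beta\|\le\delta$ and $q\in\partial V(\beta)$ such that

$$2^{-j}<\langle q,\beta\rangle-V(\beta)=V^*(q)\le2^{-j+1}.$$

In particular $q\in\Omega_{j-1}$. For every $q'\in\Omega_{j+1}$,

$$2^{-j-1}\ge V^*(q')\ge V^*(q)+\langle q'-q,\beta\rangle\ge2^{-j}-\delta\|q'-q\|.$$

Hence $\delta e_j\ge2^{-j-1}$. For nonempty $I_j$ we obtain

$$\int_{I_j}\Big(\frac{\chi(\delta)}\delta\Big)^\gamma\frac{d\delta}\delta\le\int_{2^{-j-1}/e_j}^\infty\Big(\frac{2^{-j+1}}\delta\Big)^\gamma\frac{d\delta}\delta=\frac{(4e_j)^\gamma}\gamma .$$

The sets $I_j$ cover the part of $(0,\delta_0]$ on which $\chi\ne0$, so summation over $j$ finishes the proof. ∎

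## 4. Stability of Solutions

The main theorem is the following.

**Theorem 4.1.** *Let $\bar z$ be a regular stationary pair satisfying (2), and let $k$ be its defect.*

(i) *If $k=0$, then $\omega(\delta)=O(\delta)$.*

(ii) *If $k\ge1$, then*

$$\int_0\Big(\frac{\omega(\delta)}{\sqrt\delta}\Big)^{k+1}\frac{d\delta}\delta<\infty.\tag{6}$$

For the proof, take $\bar z=0$ and introduce the convex problem

$$(Q_\alpha)\qquad\text{minimize }\ \langle c,u\rangle+\tfrac12\|u\|^2\quad\text{subject to}\quad\bar y+Au+B\alpha\in K .$$

This family is regular at the origin and has there the same multiplier set $\Lambda(0)$. By (F2), for small $\alpha$ it has a feasible point of norm $O(\|\alpha\|)$. It therefore has a unique solution $u(\alpha)$. Its optimal value $V(\alpha)$ is convex and finite near the origin. Moreover $u(0)=0$, $V(0)=0$ and $V(\alpha)\le C\|\alpha\|$.

Suppose that $\mu$ is a multiplier of $(Q_\alpha)$, so that

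$$c+u(\alpha)+A^T\mu=0,\qquad \mu\in N_K(\bar y+Au(\alpha)+B\alpha).$$

Expanding the objective at $u(\alpha)$ gives

$$V(\alpha')\ge V(\alpha)+\langle B^T\mu,\alpha'-\alpha\rangle+\tfrac12\|u(\alpha')-u(\alpha)\|^2.\tag{7}$$

Taking $\alpha=0$ shows that $u(\alpha')\to0$ as $\alpha'\to0$. By (F3), multipliers thus exist for all small $\alpha$. Adding the instances $\alpha'=0$ and $\alpha'=2\alpha$ of (7), we find

$$\|u(\alpha)\|^2\le2V(2\alpha)-4V(\alpha).\tag{8}$$

**Lemma 4.1.** *Under the hypotheses of Theorem 4.1, every stationary pair $(x,\alpha)$ near the origin satisfies*

$$\|x\|\le C(\|u(\alpha)\|+\|\alpha\|).$$

**Proof.** Otherwise there are stationary pairs $z_i=(x_i,\alpha_i)\to0$ with $t_i=\|x_i\|>0$ such that $w_i=(u(\alpha_i),\alpha_i)$ has norm $o(t_i)$. Choose $\lambda_i\in\Lambda(z_i)$ and multipliers $\mu_i$ of $(Q_{\alpha_i})$. By (F1), applied to both families, we may assume that

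$$\lambda_i\to\lambda\in\Lambda(0),\qquad\mu_i\to\mu\in\Lambda(0),\qquad x_i/t_i\to d,\quad\|d\|=1.$$

Let $y_i=\bar y+Au(\alpha_i)+B\alpha_i\in K$. Then $G(w_i)=y_i+o(t_i^2)$.

We have $\langle\lambda_i,y_i-G(z_i)\rangle\le0$ and $\nabla_xL(z_i,\lambda_i)=0$. Since $w_i$ and $z_i$ have the same parameter, it follows that

$$f(w_i)-f(z_i)\ge L(w_i,\lambda_i)-L(z_i,\lambda_i)+o(t_i^2)=\tfrac12t_i^2\,d^TH_\lambda d+o(t_i^2).\tag{9}$$

We also have $\langle\mu_i,G(z_i)-y_i\rangle\le0$ and

$$\nabla_xL(w_i,\mu_i)=c+A^T\mu_i+O(\|w_i\|)=o(t_i).$$

Hence

$$f(z_i)-f(w_i)\ge L(z_i,\mu_i)-L(w_i,\mu_i)+o(t_i^2)=\tfrac12t_i^2\,d^TH_\mu d+o(t_i^2).\tag{10}$$

By (9) and (10), $f(z_i)-f(w_i)=O(t_i^2)$, and so $\langle c,d\rangle=0$. Furthermore,

$$Ad=\lim\,(G(z_i)-\bar y)/t_i\in T_K(\bar y).$$

Thus $d\in\mathcal C$. Adding (9) and (10) gives $d^TH_\lambda d+d^TH_\mu d\le0$, contrary to (2). ∎

**Proof of Theorem 4.1.** Write a small $\alpha$ as $b+\beta$, with $b\in W$ and $\beta\in W^\perp$. By (3) and (F2), the problem $(Q_b)$ has a feasible point within $C\|b\|^2$ of $Db$. Therefore $V(b)\le\langle c,Db\rangle+C\|b\|^2$ for small $b\in W$. The linear terms cancel in the combination

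$$V(4b)+4V(-b)\le C\|b\|^2.$$

Convexity of $V$ gives

$$2V(2\alpha)\le V(4\beta)+V(4b),\qquad 2V(\beta/2)\le V(\alpha)+V(-b).$$

Inserting these inequalities in (8), we obtain

$$\|u(\alpha)\|^2\le V(4\beta)-8V(\beta/2)+C\|b\|^2.\tag{11}$$

If $k=0$, then $\beta=0$, and (i) follows from Lemma 4.1.

Let $k\ge1$, and let $\chi$ be the function of Lemma 3.1 for the restriction of $V$ to the $k$-dimensional space $W^\perp$. If $q$ is a subgradient of this restriction at $4\beta$, then

$$V(\beta/2)\ge V(4\beta)-\tfrac78\langle q,4\beta\rangle .$$

It follows that

$$V(4\beta)-8V(\beta/2)\le7\big[\langle q,4\beta\rangle-V(4\beta)\big]\le7\chi(4\|\alpha\|).$$

By (11) and Lemma 4.1,

$$\omega(\delta)^2\le C\big(\chi(4\delta)+\delta^2\big)$$

for small $\delta$. Lemma 3.1 now yields (6). ∎

**Remark 4.1.** The proof uses only that $K$ is closed and convex and that Robinson's condition holds. It therefore applies to any equivalent local description of the constraints having these properties. Applied to a $C^2$-cone reduction [5, Section 3.4.4], it allows the curvature term of $K$ to be included in (2).

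**Corollary 4.1.** *Let $\bar z$ be a regular stationary pair satisfying (2).*

(i) *We have $\omega(\delta)=o(\sqrt\delta)$.*

(ii) *If the parameter is restricted to a line through $\bar\alpha$, then $\omega(\delta)/\delta$ is square integrable near zero.*

(iii) *Let $M$ be a $C^2$ manifold with $\bar y\in M\subset K$. Suppose that $\mathbb R^p$ is spanned by limits of the form*

$$\lim\frac{\alpha_i-\bar\alpha}{\|\alpha_i-\bar\alpha\|},$$

*where $(x_i,\alpha_i)\to\bar z$ are stationary pairs with $G(x_i,\alpha_i)\in M$. Then $k=0$ and $\omega(\delta)=O(\delta)$.*

**Proof.** Since $\omega$ is nondecreasing, the integral in (6) over $[\delta,2\delta]$ is at least $(\omega(\delta)/\sqrt{2\delta})^{k+1}\log2$. This proves (i). On a line the defect is at most one, which proves (ii).

For (iii), take $\bar z=0$ and let $b$ be one of the limits. By (i), $\|x_i\|^2=o(\|\alpha_i\|)$. The distance from $Ax_i+B\alpha_i$ to the tangent space of $M$ at $\bar y$ is $O(\|x_i\|^2+\|\alpha_i\|^2)$, hence $o(\|\alpha_i\|)$. Dividing by $\|\alpha_i\|$ and using Lemma 2.1, we get $Bb\in\operatorname{Im}A+Y$. Thus $W=\mathbb R^p$. ∎

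**Remark 4.2.** With $M=\{0\}$, part (iii) contains [12, Theorem 4.2]. Activity is needed only along $p$ sequences, and the conclusion covers every nearby stationary point.

The next theorem shows that (6) is the only restriction of its kind on $\omega$.

**Theorem 4.2.** *Let $1\le k\le p$. Let $\psi:(0,1]\to[0,\infty)$ be nondecreasing, with*

$$\int_0^1\Big(\frac{\psi(\delta)}{\sqrt\delta}\Big)^{k+1}\frac{d\delta}\delta<\infty .$$

*Then there is a family $(P_\alpha)$ with $n=2$, $m=k+2$, $s=0$, a convex quadratic objective and linear $g$, having the following properties. The origin is a regular stationary pair of defect $k$, it satisfies (2), and $\omega(\delta)\ge\psi(\delta)$ for all small $\delta$. This lower bound is realized by global minimizers.*

**Proof.** Let $\gamma=(k+1)/2$.

*Step 1: the scales.* Put $\delta_i=50^{-i}$ and $a_i=\psi(\delta_{i-1})^2/\delta_i$ for $i\ge1$. For $i\geq2$, the integral of the hypothesis over $[\delta_{i-1},\delta_{i-2}]$ is at least $(a_i/2500)^\gamma\log50$. Hence $\sum a_i^\gamma<\infty$. Define

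$$\varepsilon_i=\min\Big\{\tfrac12,\ \sum_{j\ge1}2^{-|i-j|}(a_j+2^{-j})\Big\},\qquad\xi_i=\sqrt{\varepsilon_i\delta_i}.$$

Young's convolution inequality gives $\sum\varepsilon_i^\gamma<\infty$. Also

$$\tfrac12\le\varepsilon_i/\varepsilon_{i+1}\le2,\qquad\xi_i\ge5\xi_{i+1},\qquad\xi_i\ge\psi(\delta_{i-1})\ \text{ for large }i.\tag{12}$$

*Step 2: a packing.* We construct numbers $r_1\ge r_2\ge\dots\ge1$ and unit vectors $e_i\in\mathbb R^k$ such that

$$r_{l-1}-r_l\le\varepsilon_{l-1}\quad(l\ge2),\qquad r_i-r_l\langle e_l,e_i\rangle\ge\varepsilon_i\quad(i<l).\tag{13}$$

On the unit sphere of $\mathbb R^k$, a cap $\{e:\langle e,e_i\rangle>1-\varepsilon\}$ has normalized measure at most $C_k\varepsilon^{\gamma-1}$. This includes the case $k=1$, with $C_1=1$. Put $\eta=1/(2C_k)$ and

$$r_1=1+\eta^{-1}\sum_i\varepsilon_i^\gamma .$$

Given $r_1,\dots,r_{l-1}$, define

$$m_l(t)=\sum_{i<l,\ t>r_i-\varepsilon_i}\varepsilon_i^{\gamma-1},\qquad\text{with } m_1=0 .$$

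This function is nondecreasing and lower semicontinuous, and it vanishes for large negative $t$. Let $r_l$ be the largest $t\le r_{l-1}$ with $m_l(t)\le\eta$. Since

$$m_l(r_{l-1}-\varepsilon_{l-1})\le m_{l-1}(r_{l-1})\le\eta,$$

the first inequality in (13) holds.

For $t\in(r_l,r_{l-1}]$ we have $m_l(t)>\eta$, and every index $i$ counted in $m_l(t)$ satisfies $t\in(r_i-\varepsilon_i,r_i]$. Integrating over the disjoint intervals $(r_l,r_{l-1}]$, we obtain for each $N$

$$\eta(r_1-r_N)\le\sum_i\varepsilon_i^{\gamma-1}\varepsilon_i .$$

Thus $r_N\ge1$.

Now choose the $e_l$ successively. The caps $\{e:\langle e,e_i\rangle>1-\varepsilon_i\}$ belonging to the indices counted in $m_l(r_l)$ have total measure at most $1/2$. Take $e_l$ outside them. If $i<l$ is counted, then

$$r_i-r_l\langle e_l,e_i\rangle\ge r_l\varepsilon_i\ge\varepsilon_i.$$

If it is not counted, then $r_i-r_l\langle e_l,e_i\rangle\ge r_i-r_l\ge\varepsilon_i$. This proves (13).

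*Step 3: the problem.* Put $q_i=r_ie_i$. For $(\xi,\beta)\in\mathbb R\times\mathbb R^k$ let

$$\phi(\xi,\beta)=\max\Big\{\tfrac12\|\beta\|,\ \sup_i\big[\langle q_i,\beta\rangle-\xi_i\xi\big]\Big\}.$$

This function is finite and sublinear. Its epigraph $S$ is therefore a closed convex cone with nonempty interior. Let $\beta$ consist of the first $k$ coordinates of $\alpha$, let $x=(\xi,\tau)$, and consider

$$\text{minimize }\ \tau+\tfrac12\xi^2\quad\text{subject to}\quad(\xi,\beta,\tau)\in S .$$

Every feasible pair is regular, with $d_0=(0,1)$. Since $\phi\ge0$, the origin solves the problem for $\alpha=0$. A critical direction has zero $\tau$-component, so (2) holds. Every vector in $S\cap(-S)$ has $\beta=0$, so the defect is $k$ by Lemma 2.1.

Let $\beta_l=\delta_le_l$. We claim that the term with index $l$ attains the maximum defining $\phi(\xi_l,\beta_l)$. Its value is $\delta_l(r_l-\varepsilon_l)\ge\frac12\|\beta_l\|$. It dominates the term with index $i$ exactly when

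$$\langle q_i-q_l,e_l\rangle\le\varepsilon_l(\xi_i/\xi_l-1).$$

For $i>l$ the left-hand side is at most $-\varepsilon_l$, by (13). For $i<l$, (12) and (13) bound it by

$$r_i-r_l\le\sum_{j=i}^{l-1}\varepsilon_j\le(2^{l-i+1}-2)\varepsilon_l\le(5^{l-i}-1)\varepsilon_l\le\varepsilon_l(\xi_i/\xi_l-1).$$

The claim follows. Consequently,

$$\phi(\xi,\beta_l)+\tfrac12\xi^2\ge\langle q_l,\beta_l\rangle-\xi_l\xi+\tfrac12\xi^2,$$

with equality at $\xi=\xi_l$, where the right-hand side is least. Hence $(\xi_l,\phi(\xi_l,\beta_l))$ is the global minimizer for $\alpha=(\beta_l,0)$. These minimizers tend to zero. For large $l$ and $\delta_l\le\delta\le\delta_{l-1}$, we conclude from (12) that

$$\omega(\delta)\ge\xi_l\ge\psi(\delta_{l-1})\ge\psi(\delta).$$

The proof is complete. ∎

## 5. Stability under Quadratic Growth

In this section *definable* means definable in an o-minimal structure on the real field. Polyhedral, second-order, semidefinite, copositive, power and exponential cones are definable. The data $f,g,h$ remain arbitrary $C^2$ mappings.

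We use three facts from [7].

- A point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set.
- A definable function of one variable is $C^1$ and monotone on some interval $(0,t_0)$.
- A definable set is a finite union of embedded $C^2$ manifolds.

Consider also the following condition, which says that $\bar x$ is stable under linear perturbations of the objective:

$$\|x-\bar x\|\le C\|\nabla_xL(x,\bar\alpha,\lambda)\|\quad\text{for all feasible }x\text{ near }\bar x\text{ and all }\lambda\in N_K(G(x,\bar\alpha)).\tag{14}$$

**Theorem 5.1.** *Let $\bar z$ be a regular stationary pair of defect zero. Suppose that either*

(a) *condition (14) holds, or*

(b) *$S$ is definable and quadratic growth holds at $\bar z$.*

*Then every stationary pair $(x,\alpha)$ near $\bar z$, and every marginal vector $q$ at this pair, satisfy*

$$\|x-\bar x\|+\|q-\bar q\|\le C\|\alpha-\bar\alpha\| .$$

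**Proof.** Normalize the family as in the proof of Theorem 3.1, so that (4) and (5) hold. It suffices to estimate $x$. Suppose that there are stationary pairs $z_i=(x_i,\alpha_i)\to0$ with

$$t_i=\|x_i\|>0,\qquad\varepsilon_i=\|\alpha_i\|/t_i\to0.$$

In case (a), let $\hat f=f(\cdot,0)$ and $\hat G=G(\cdot,0)$. In case (b), let $\hat f$ and $\hat G$ be the Taylor polynomials of degree two of these mappings at the origin. In both cases the constraint $\hat G(x)\in K$ is regular at the origin. On the ball $\|x\|\le2t_i$, the mappings $\hat f,\hat G$ differ from $f(\cdot,0),G(\cdot,0)$ by $o(t_i^2)$. Thus (1) and (5) give, uniformly in $x$,

$$\hat f(x)\ge f(z_i)-\rho\|x-x_i\|^2-o(t_i^2)\qquad(\hat G(x)\in K,\ \|x\|\le2t_i).\tag{15}$$

Put $\theta_i=\varepsilon_i/(1+\varepsilon_i)$ and $b_i=-\alpha_i/\varepsilon_i$, with $b_i=0$ if $\alpha_i=0$. Then $\|b_i\|\le t_i$ and

$$((1-\theta_i)x_i,0)=(1-\theta_i)z_i+\theta_i(0,b_i).$$

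The values of $f$ and $G$ at this point differ by $O(\theta_it_i^2)$ from the corresponding convex combinations of their values. By (4), (5) and the convexity of $K$,

$$d_K\big(G((1-\theta_i)x_i,0)\big)=o(t_i^2),\qquad f((1-\theta_i)x_i,0)=f(z_i)+o(t_i^2).$$

Applying (F2) to $\hat G$, we obtain points $x_i'$ with

$$\hat G(x_i')\in K,\qquad\|x_i'-x_i\|=o(t_i),\qquad\hat f(x_i')=f(z_i)+o(t_i^2).\tag{16}$$

Let $v_i$ minimize $\hat f(x)+2\rho\|x-x_i\|^2$ subject to $\hat G(x)\in K$ and $\|x\|\le2t_i$. Comparison of (15) and (16) shows that $\|v_i-x_i\|=o(t_i)$. The ball constraint is therefore inactive for large $i$. By (F3) there are $\mu_i\in N_K(\hat G(v_i))$ such that

$$\nabla\hat f(v_i)+\hat G'(v_i)^T\mu_i=-4\rho(v_i-x_i)=o(\|v_i\|),\qquad0\ne v_i\to0.\tag{17}$$

In case (a) this contradicts (14).

In case (b) we use curve selection, following the idea behind the theorem of Drusvyatskiy and Ioffe [8] on quadratic growth of semialgebraic functions. If $\hat G(x)\in K$, then by (F2) there is a feasible point of $(P_0)$ within $o(\|x\|^2)$ of $x$. Quadratic growth thus gives

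$$\hat f(x)\ge\tfrac12\kappa\|x\|^2\qquad(\hat G(x)\in K,\ x\text{ small}).\tag{18}$$

Consider the definable set of triples $(x,\mu,\sigma)$ with

$$x\ne0,\quad\hat G(x)\in K,\quad\mu\in N_K(\hat G(x)),\quad\|\nabla\hat f(x)+\hat G'(x)^T\mu\|\le\sigma\|x\| .$$

By (17) and (F1), its closure contains a point $(0,\bar\mu,0)$. It therefore contains a $C^1$ curve $(x(t),\mu(t),\sigma(t))$, $0<t<t_0$, which tends to this point and has monotone coordinates.

The function $t'\mapsto\langle\mu(t),\hat G(x(t'))\rangle$ has a maximum at $t'=t$, so its derivative vanishes there. Hence

$$\Big|\frac d{dt}\hat f(x(t))\Big|\le\sigma(t)\|x(t)\|\,\|\dot x(t)\|.$$

By monotonicity, $\sigma(\cdot)$ and $\|x(\cdot)\|$ are nondecreasing, and the length of $x(\cdot)$ on $(0,t]$ is at most $\sqrt n\,\|x(t)\|$. Integration gives $|\hat f(x(t))|\le\sqrt n\,\sigma(t)\|x(t)\|^2$. This contradicts (18). ∎

Case (a) contains the other stability theorem of Hoa and Luu [12, Theorem 4.1], whose original proof relies on the estimate refuted in Example 3.1.

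**Corollary 5.1.** *Let $\bar z$ be a regular stationary pair with $\bar y=0$. Suppose that there are no $0\ne d\in\mathcal C$, $\lambda\in\Lambda(\bar z)$ and $\nu$ with*

$$H_\lambda d+A^T\nu=0,\qquad\langle\nu,Ad\rangle=0.\tag{19}$$

*Then (14) holds. If, in addition, for all $\alpha$ near $\bar\alpha$ there are stationary pairs $(x_\alpha,\alpha)$ with $G(x_\alpha,\alpha)=0$ and $x_\alpha\to\bar x$, then the defect is zero. In that case the conclusion of Theorem 5.1 holds.*

**Proof.** Take $\bar z=0$. Suppose that there are feasible $z_i=(x_i,\alpha_i)\to0$ and $\lambda_i\in N_K(G(z_i))$ with $t_i=\|x_i\|>0$ and

$$\|\alpha_i\|+\|\nabla_xL(z_i,\lambda_i)\|=o(t_i).$$

We may assume that $\lambda_i\to\lambda\in\Lambda(0)$ and $x_i/t_i\to d$. Then $Ad\in K$. Also $\langle\lambda_i,G(z_i)\rangle=0$, so $\langle\lambda,Ad\rangle=0$ and $d\in\mathcal C$. Taylor's formula gives

$$A^T(\lambda_i-\lambda)/t_i\to-H_\lambda d.$$

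As $\operatorname{Im}A^T$ is closed, $H_\lambda d+A^T\nu=0$ for some $\nu$.

Assume first that all $\alpha_i=0$. From $\langle\lambda_i-\lambda,Ad\rangle\le0$ we get $d^TH_\lambda d\ge0$. From $\langle\lambda_i-\lambda,G(z_i)\rangle\ge0$ and $G(z_i)=Ax_i+O(t_i^2)$ we get $d^TH_\lambda d\le0$. Thus (19) holds, a contradiction. This proves (14).

Assume next that all $G(z_i)=0$. Then $Ad=0$, and (19) holds again. Under the additional hypothesis we therefore have $x_\alpha=O(\|\alpha\|)$. Hence $Ax_\alpha+B\alpha=O(\|\alpha\|^2)$, which implies $\operatorname{Im}B\subset\operatorname{Im}A$. ∎

We now show that, for definable cones, positive defect is rare in every family. By a *Lipschitz graph of dimension $l$* in $\mathbb R^p$ we mean the graph of a Lipschitz map from a subset of an $l$-dimensional subspace into its orthogonal complement. For $l=0$ this is at most one point.

**Theorem 5.2.** *Let $S$ be definable and $1\le j\le p$. Let $E_j$ be the set of parameters $\alpha$ for which $(P_\alpha)$ has a regular local minimizer with quadratic growth and defect at least $j$. Then $E_j$ is covered by countably many Lipschitz graphs of dimension $p-j$.*

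**Proof.** The set $K$ is a countable union of manifolds of the form $M=\{y\in U:\Xi(y)=0\}$, where $U$ is open and $\Xi:U\to\mathbb R^N$ is a $C^2$ submersion. If $N=0$, then $Y$ is the whole space at points of $M$, and the defect is zero. Fix one such $M$ with $N\ge1$, and put

$$\Phi=\Xi\circ G,\qquad\ell(z,\mu)=f(z)+\langle\mu,\Phi(z)\rangle .$$

Let $Z$ be the set of regular pairs $z$ with quadratic growth and $G(z)\in M$. For $z\in Z$, every element of $\Lambda(z)$ is normal to $M$. The affine space

$$\mathcal A(z)=\{\mu\in\mathbb R^N:\nabla_x\ell(z,\mu)=0\}$$

is therefore nonempty. Choose $\mu_0(z),\dots,\mu_N(z)$, repetitions allowed, whose affine hull is $\mathcal A(z)$. Put $\zeta(z)=(z,\mu_0(z),\dots,\mu_N(z))$.

*Step 1.* Let $z=(x,\alpha)\in Z$, $d\ne0$ and $\Phi'_x(z)d=0$. We claim that

$$d^T\nabla^2_{xx}\ell(z,\mu_a(z))\,d\ne0\quad\text{for some }a.\tag{20}$$

It suffices to show that the affine function $\mu\mapsto d^T\nabla^2_{xx}\ell(z,\mu)d$ does not vanish identically on $\mathcal A(z)$.

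If $\Phi''_{xx}(z)(d,d)\notin\operatorname{Im}\Phi'_x(z)$, this function is not constant on $\mathcal A(z)$, because $\mathcal A(z)$ is parallel to $\ker\Phi'_x(z)^T$.

Otherwise there is $w$ such that the curve $x(t)=x+td+t^2w$ satisfies $\Phi(x(t),\alpha)=o(t^2)$. Then $d_K(G(x(t),\alpha))=o(t^2)$. By (F2) and quadratic growth, for $\mu\in\mathcal A(z)$,

$$\ell(x(t),\alpha,\mu)-\ell(z,\mu)=f(x(t),\alpha)-f(z)+o(t^2)\ge\kappa t^2\|d\|^2+o(t^2).$$

The function is therefore positive on $\mathcal A(z)$. This proves (20).

*Step 2.* Let $z_i=(x_i,\alpha_i)$ and $\bar z$ belong to $Z$, with $\zeta(z_i)\to\zeta(\bar z)$. We claim that $\|x_i-\bar x\|=O(\|\alpha_i-\bar\alpha\|)$.

If not, then along a subsequence $t_i=\|x_i-\bar x\|>0$, $\alpha_i-\bar\alpha=o(t_i)$ and $(x_i-\bar x)/t_i\to d\ne0$. Since $\Phi(z_i)=\Phi(\bar z)=0$, we have $\Phi'_x(\bar z)d=0$. As $\mathcal A(\bar z)$ is nonempty, it follows that $\langle\nabla_x\ell(\bar z,\mu),d\rangle=0$ for every $\mu\in\mathbb R^N$. Hence, for each $a$,

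$$0=t_i^{-1}\big\langle\nabla_x\ell(z_i,\mu_a(z_i))-\nabla_x\ell(\bar z,\mu_a(z_i)),d\big\rangle\longrightarrow d^T\nabla^2_{xx}\ell(\bar z,\mu_a(\bar z))\,d .$$

This contradicts (20) and proves the claim.

Now let $b$ be a cluster point of $(\alpha_i-\bar\alpha)/\|\alpha_i-\bar\alpha\|$. By the claim, $\Phi'(\bar z)(d,b)=0$ for some $d$. This means that $Ad+Bb$ is tangent to $M$. By Lemma 2.1, $b$ belongs to the space $W$ associated with $\bar z$.

*Step 3.* We finish with the classical covering argument for contingent cones [19, Chapter IX]. Fix a countable dense set of orthogonal projections of rank $j$ in $\mathbb R^p$. If $\bar z\in Z$ has defect at least $j$, one of these projections, $P$, satisfies $\|Pb\|\le\frac14\|b\|$ on $W$. By Step 2 there is an integer $l\ge1$ such that

$$\|P(\alpha-\bar\alpha)\|\le\tfrac12\|\alpha-\bar\alpha\|\qquad\big(z=(x,\alpha)\in Z,\ \|\zeta(z)-\zeta(\bar z)\|<1/l\big).$$

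Divide these pairs $\bar z$ into countably many classes, according to $P$, to $l$, and to a ball containing $\zeta(\bar z)$ taken from a countable cover by balls of diameter less than $1/l$. Any two parameters in the same class satisfy

$$\|P(\alpha-\alpha')\|\le\|(I-P)(\alpha-\alpha')\|.$$

They lie on a Lipschitz graph over a subset of $\ker P$. Taking the union over all classes and all $M$ completes the proof. ∎

Combining Theorems 5.1 and 5.2, we obtain the following result. It applies in particular to nonlinear, second-order cone and semidefinite programs.

**Corollary 5.2.** *Let $S$ be definable and let $f,g,h$ be of class $C^2$. There is a set $E\subset\mathbb R^p$, covered by countably many Lipschitz graphs of dimension $p-1$, with the following property. If $\bar\alpha\notin E$, then $\omega(\delta)=O(\delta)$ at every regular local minimizer of $(P_{\bar\alpha})$ with quadratic growth. For $p=1$ the set $E$ is countable.*

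The dimension $p-1$ cannot be lowered: add $p-1$ dummy parameters to Example 3.1. Our last example shows that definability cannot be omitted from Corollary 5.2. It also shows that (2) cannot be replaced by quadratic growth in Theorem 4.1.

**Example 5.1.** By Assouad's embedding theorem [1], there are an integer $N$, a number $a\ge1$ and a curve $\Gamma:[0,1]\to\mathbb R^N$ with

$$a^{-1}|t-t'|\le\|\Gamma(t)-\Gamma(t')\|^2\le a|t-t'| .$$

Let $d_\Gamma$ be the distance to its image. The regularized distance [21, Chapter VI, Theorem 2] provides a function $\Delta$ with $d_\Gamma\le\Delta\le Cd_\Gamma$. Off the curve, $\Delta$ is smooth, $\|\nabla\Delta\|\le C$ and $\|\nabla^2\Delta\|\le C/d_\Gamma$. Hence $\Delta^2$ has a Lipschitz gradient on $\mathbb R^N$. Put

$$\varphi(\xi,\alpha)=\max_{0\le t\le1}\big\{|\alpha-t|-a\|\xi-\Gamma(t)\|^2\big\}+(a+1)\Delta(\xi)^2 .$$

For $\alpha\in[0,1]$ we have $\varphi(\Gamma(\alpha),\alpha)=0$. Choosing $\Gamma(t)$ nearest to $\xi$, we also find

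$$\varphi(\xi,\alpha)\ge|\alpha-t|+\|\xi-\Gamma(t)\|^2\ge\frac1{2a}\|\xi-\Gamma(\alpha)\|^2.\tag{21}$$

For large $R$ the function $\phi(\xi,\alpha)=\varphi(\xi,\alpha)+R\|\xi\|^2$ is finite and jointly convex. Let $S$ be the closed cone generated by $\operatorname{epi}\phi\times\{1\}$. With $x=(\xi,\tau)$, consider

$$\text{minimize }\ f(x)=\tau-R\|\xi\|^2\quad\text{subject to}\quad(\xi,\alpha,\tau,1)\in S .$$

The constraint means $\tau\ge\phi(\xi,\alpha)$, and every feasible pair is regular. For $\alpha\in[0,1]$ the unique global minimizer is

$$x_\alpha=(\Gamma(\alpha),R\|\Gamma(\alpha)\|^2),\qquad\text{with } f(x_\alpha)=0 .$$

For feasible $x$ near $x_\alpha$, (21) gives $\|\xi-\Gamma(\alpha)\|^2\le2af(x)$. In addition,

$$\big|\tau-R\|\Gamma(\alpha)\|^2\big|\le f(x)+C\|\xi-\Gamma(\alpha)\| .$$

Thus quadratic growth holds at $x_\alpha$. Nevertheless, at every parameter in $(0,1)$ we have $\omega(\delta)\ge\sqrt{\delta/a}$ for all small $\delta$.
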